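\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\hump}{hump}
\DeclareMathOperator{\sgn}{sgn}

\title{Beyond the U-Shape:\\ Which Test-Error Curves Can Synthetic Data Produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test error is often pictured as a U-shaped function of the share of synthetic data, with a minimum that can be located from the distance between the real and synthetic distributions. Shidani et al.\ support this picture with an upper bound for Lipschitz hypothesis classes. We determine how much of it carries over from the bound to the error itself. We first show that, for least squares over all $1$-Lipschitz functions in the plane, the excess test error can approximate any nonnegative continuous curve, up to scale. We then characterize the curves of well-specified convex Lipschitz classes in dimension $d\ge3$. With $N$ real samples and Wasserstein distance at most $w$, the relevant scale is $\eps=\min\{w,N^{-1/d}\}$. On a compact range of ratios, a shape occurs at this scale if and only if its square root has a square-integrable derivative. Finally, we give matching bounds on the cost of finding a good ratio. With $k$ training runs, the worst-case loss has order $\eps/k$ for a grid and $\eps/k^2$ for an adaptive search. A single ratio predicted from the two distributions can miss the optimal excess error by a factor of order $N^{1/d}$.
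\end{abstract}

\section{INTRODUCTION}

A practitioner with a small labelled dataset and a generative model must decide how much weight to give to generated samples. Each candidate weight costs a training run, so it matters what can be said in advance about the test error as a function of that weight. If the function has one valley, a short search finds it. If the valley's location is determined by the quality of the generator, no search is needed.

Several results point in this direction. The bound of \citet{bendavid} and the scaling law of \citet{jain} balance a variance term against a mismatch term. In some ridge regression models the limiting risk is even log-convex in the weight \citep{garg}. \citet{shidani} treat arbitrary classes of Lipschitz functions, regarding synthetic data as a regularizer. They prove a stability-based bound in terms of the Wasserstein distance, predict from it a U-shaped test error, and propose computing one ratio from data statistics in place of a sweep. An upper bound does not determine the shape of the quantity it bounds, however. This leads to our question:
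\begin{center}
\textit{Which functions of the mixing weight can actually be the test error?}
\end{center}

We answer it for regression with the squared loss. All our examples are convex and well specified, and they satisfy the assumptions of \citet[Section~3]{shidani}. They do not contradict the inequality proved there. They show that, under those assumptions, no sharpening of it can yield a U-shape or a formula for the optimal ratio. To our knowledge, the attainable curves have not been characterized before. Appendix~\ref{app:related} discusses earlier examples of irregular risk curves and regularization paths.

\paragraph{Contribution}
\begin{itemize}
\item For ordinary Lipschitz least squares in the plane, every continuous shape can be approximated. This also holds when finitely many synthetic samples are pooled with the real ones (Section~\ref{sec:motivation}).
\item For convex classes, the square root of the excess error obeys an energy bound, and this is the only restriction on its shape. The largest possible departure from a U-shape has order $\min\{w,N^{-1/d}\}$ (Section~\ref{sec:curves}).
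\item We determine how the loss from imperfect tuning decays with the number of training runs, for grids and for adaptive search (Section~\ref{sec:tuning}).
\end{itemize}

\section{MOTIVATION: SYNTHETIC DATA IN LIPSCHITZ REGRESSION}\label{sec:motivation}

A sample is a pair $(x,y)\in[0,1]^d\times[-1,1]$, and $\W$ is the Wasserstein $2$-distance for the Euclidean metric. The real distribution is $p$, the synthetic distribution is $p'$, and $S$ consists of $N$ independent draws from $p$. Write $r(h)$, $r'(h)$ and $\hat r(h)$ for the mean of $(h(x)-y)^2$ under $p$, $p'$ and $S$. Let $\cL$ be the set of all $1$-Lipschitz functions $[0,1]^d\to[-1,1]$.

\begin{definition}[Regular Problem]
A triple $(p,p',\cH)$ is regular if $\cH$ is a closed convex subset of $\cL$ that contains the regression function $f_\star(x)=\E_p[y\mid x]$.
\end{definition}

Following \citet{shidani}, let $h_\lambda$ be a minimizer over $\cH$, chosen measurably, of the mixed loss
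\[
\cR_\lambda(h)=(1-\lambda)\,\hat r(h)+\lambda\, r'(h),\qquad \lambda\in[0,1].
\]
The synthetic-to-real ratio is $\lambda/(1-\lambda)$. We study the excess test error
\[
\cE_S(\lambda)=r(h_\lambda)-r(f_\star)=\|h_\lambda-f_\star\|_p^2,\qquad \cE(\lambda)=\E\,\cE_S(\lambda),
\]
where $\|\cdot\|_p$ is the norm of $L^2(p)$. The \emph{pooled} estimator instead runs least squares on $S$ together with $M$ independent draws from $p'$. We denote its expected excess error by $\cE^{\rm pool}(\lambda)$, where $\lambda=M/(N+M)$.

It is useful to see first why simple models give a U. In a Gaussian location model with the truth at the origin, the mixed estimator is the projection $\Pi_K((1-\lambda)Z+\lambda g)$. Here $Z$ is the noise, $g$ is the bias of the generator and $K$ is the constraint set. If $K$ is a subspace or a closed convex cone, then
\[
\|\Pi_K(y)\|=\sup\{\langle\theta,y\rangle:\theta\in K,\ \|\theta\|\le1\},
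\]
so the risk is convex in $\lambda$. The argument breaks down when the slack in the constraints is comparable to the estimation error. In that case the curve is arbitrary.

\begin{theorem}[Every Shape Occurs]\label{thm:lip}
Let $d=2$, $\cH=\cL$ and $0<\sigma\le1/4$. For every continuous $\phi:[0,1]\to[0,\infty)$ and every $\eta>0$, there is $c>0$ such that, for all large $N$, some pair $p,p'$ satisfies
\[
\sup_{\lambda\in[0,1]}\big|\,cN\,\cE(\lambda)-\phi(\lambda)\big|\le\eta .
\]
Under $p$, the label is a $1$-Lipschitz affine function of $x$ plus independent symmetric noise $\pm\sigma$. The distribution $p'$ differs only by a shift of each label of size $O(N^{-1/2})$. The same statement holds for $\cE^{\rm pool}$, with the supremum taken over all $M\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:lip}. The regression function has slope just below one, and many light covariate values lie between three heavy ones. Through the Lipschitz constraint, a light point pulls on the middle heavy point only when its residual has a particular sign. Its mean pull is therefore a smoothed hinge function of $\lambda$. Pulls from the two sides have opposite signs, and differences of such hinges approximate every continuous function.

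\section{TEST-ERROR CURVES}\label{sec:curves}

In Theorem~\ref{thm:lip}, a more complicated shape may come with a smaller amplitude relative to the distance between $p$ and $p'$. We now ask which shapes can occur at full size. From here on $d\ge3$, $w>0$ is an upper bound on $\W(p,p')$, and
\[
\eps=\min\{w,\,N^{-1/d}\}.
\]
The constants $c,C>0$ depend only on $d$ and, in the constructions, on a noise level $\sigma$. We measure the departure from a U-shape by
\[
\hump(\cE)=\sup_{\lambda_1\le\lambda_2\le\lambda_3}\Big(\cE(\lambda_2)-\max\{\cE(\lambda_1),\cE(\lambda_3)\}\Big).
\]
This vanishes exactly when $\cE$ is quasiconvex, that is, U-shaped or monotone.

\subsection{What Convexity Forces}

\begin{theorem}[Energy Bound]\label{thm:energy}
Every regular problem with $\W(p,p')\le w$ has the following properties.
\begin{enumerate}
\item[(a)] $\min\{\cE(0),\cE(1)\}\le C\eps$ and $\hump(\cE)\le C\eps$.
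\item[(b)] Let $\rho=\sqrt{\cE/\eps}$. For $0<\alpha\le\lambda_0<\dots<\lambda_k\le1-\alpha$,
\[
\alpha\sum_{i=1}^k\frac{\big(|\rho(\lambda_i)-\rho(\lambda_{i-1})|-C\eps^{1/6}\big)_+^2}{\lambda_i-\lambda_{i-1}}\le C+\big|\rho(\lambda_k)^2-\rho(\lambda_0)^2\big| .
\]
\end{enumerate}
\end{theorem}

Part (a) explains the choice of scale: whatever mixing gains over the better single source is $O(\eps)$. The sum in (b) is a discrete form of the Dirichlet energy $\int\rho'^2$. The proof, in Appendix~\ref{app:energy}, applies the usual strong-convexity argument for stability \citep{bousquet} to a change of weight.

\subsection{Every Curve Of Finite Energy Occurs}

Our main result is the converse. Let $\cB$ be the set of absolutely continuous functions $\rho:[0,1]\to[0,1]$ with $\int_0^1\rho'^2\le1$.

\begin{theorem}[Universality]\label{thm:universal}
For every $\sigma\in(0,1]$ there are a constant $\kappa>0$ and a distribution $p$, with uniform covariates, $|y|\le\sigma$ and $f_\star=0$, for which the following holds for all $N$ and $w$. Say that $(p',\cH)$ realizes $\rho$ if $(p,p',\cH)$ is regular, $\W(p,p')\le w$, and
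\[
\E\sup_{\lambda\in[0,1]}\bigg|\sqrt{\frac{\cE_S(\lambda)}{\kappa\eps}}-\rho(\lambda)\bigg|^2\le CN^{-1/d}.
\]
\begin{enumerate}
\item[(a)] There is one synthetic distribution $p'$ such that every $\rho\in\cB$ is realized with some class $\cH$.
\item[(b)] For each $\rho_0\in[0,1]$ there is one class $\cH$ such that every $\rho\in\cB$ with $\rho(0)=\rho_0$ is realized with some synthetic distribution $p'$.
\end{enumerate}
\end{theorem}

The restriction in (b) is necessary, because the generator plays no role at $\lambda=0$. The distribution $p$ has optimal risk at most $\sigma^2$, and it gives mass at least $c\delta^d$ to small balls of radius $\delta$ centred in its support. It thus meets the small-risk and dimension conditions of \citet{shidani}.

A hypothesis in the construction has three parts. The first, of amplitude $a$, carries nearly all the test error. The second fits the noise in the real labels, and the third fits a high-frequency artifact of the generator. With amplitudes $u$ and $v$ for these two parts, the rescaled mixed loss is close to
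\[
a^2-(1-\lambda)u-\lambda v .
\]
We need a convex set of triples $(a,u,v)$ on which the minimizer has $a=\rho(\lambda)$ for every $\lambda$. Appendix~\ref{app:universal} builds it from the maximal function of $\rho'$. The Hardy--Littlewood inequality keeps $u$ and $v$ bounded when $\rho'\in L^2$.

\begin{corollary}[Characterization]\label{cor:char}
Fix $I=[\alpha,1-\alpha]$ with $0<\alpha<1/2$ and any sequence $w_N>0$. Put $\eps_N=\min\{w_N,N^{-1/d}\}$. For $\phi:I\to[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are regular problems with $N$ real samples and $\W(p,p')\le w_N$ along which $\cE/\eps_N$ converges pointwise on $I$ to a positive multiple of $\phi$.
\item[(ii)] The function $\sqrt\phi$ is absolutely continuous with derivative in $L^2(I)$.
\end{enumerate}
Moreover, for $N\ge C$ and every $w>0$, the supremum of $\hump(\cE)$ over regular problems with $\W(p,p')\le w$ lies between $c\eps$ and $C\eps$.
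\end{corollary}

For example, $\rho(\lambda)=\min\{\lambda,1-\lambda\}$ gives an inverted U. Equal weighting then has an excess error at least $cN^{1/d}$ times that of either source alone. A sawtooth gives any prescribed number of valleys, each deeper than the peaks by a factor that grows like $N^{1/d}$.

\section{THE COST OF FINDING THE RATIO}\label{sec:tuning}

Fix $I=[1/10,9/10]$, which covers the ratios from $1{:}9$ to $9{:}1$. A \emph{tuner} is given $w$, $p$, $p'$ and $S$, so it can evaluate any distance between the real and synthetic data. It treats training as a black box: it does not know $\cH$, and a call at $\lambda\in I$ returns $h_\lambda$. It may be randomized, makes at most $k$ calls $\lambda_1,\lambda_2,\dots$, and is credited with the best one:
\[
\cE^{\rm tune}=\E\min_i\cE_S(\lambda_i).
\]
A \emph{grid} tuner fixes all its calls in advance. An \emph{adaptive} tuner may use the earlier answers.

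\begin{theorem}[Cost of Tuning]\label{thm:tuning}
Let $\nu=1$ for grid tuners and $\nu=2$ for adaptive tuners.
\begin{enumerate}
\item[(a)] For every $k\ge1$ there is a tuner such that, on every regular problem with $\W(p,p')\le w$,
\[
\cE^{\rm tune}\le2\inf_I\cE+C\eps\,\big(k^{-\nu}+\eps^{1/3}\big).
\]
\item[(b)] If $k^\nu\le cN^{1/d}$, then for every tuner there is a regular problem with $\W(p,p')\le w$ on which
\[
\cE^{\rm tune}\ge c\,\eps\,k^{-\nu},\qquad\text{while}\qquad \inf_I\cE\le C\eps\,N^{-1/d}.
\]
\end{enumerate}
\end{theorem}

The two parts match for every $w$ when $k^\nu\le cN^{1/(3d)}$. The proof is in Appendix~\ref{app:tuning}.

\section{INSIGHTS FOR PRACTITIONERS}

\textbf{Distances do not locate the optimum.} A ratio computed from FID, power spectra, noise variance or the exact Wasserstein distance is a grid with $k=1$. By Theorem~\ref{thm:tuning}(b), it can lose a factor of order $N^{1/d}$. Knowing the class and a divergence is not enough either: the generators in Theorem~\ref{thm:universal}(b) all have the same total variation and Kullback--Leibler divergence from $p$.

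\textbf{A rise in validation error is not a stopping rule.} A much deeper valley may follow it. This does not require an unlucky sample, since the curves in Theorem~\ref{thm:universal} appear with high probability.

\textbf{Training losses show where to refine a sweep.} The training loss on each source is monotone in $\lambda$, and the fitted model can move quickly only where these losses do. The adaptive tuner bisects an interval when its length times the change in training loss is large. In the worst case, it matches a grid with the square root of the number of runs.

\section{CONCLUSION}

Convexity, Lipschitz continuity and Wasserstein closeness limit how fast the test error can vary with the mixing weight. They place no other restriction on its shape. A proof of the U-shape seen in experiments must therefore use further structure, such as the conic geometry in Section~\ref{sec:motivation}. Finding a condition of this kind that practical models satisfy remains open.

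\begin{thebibliography}{99}\small
\bibitem[Ben-David et al.(2010)]{bendavid} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira and J.~W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 2010.
\bibitem[Birg\'e and Massart(1993)]{birge} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 1993.
\bibitem[Birman and Solomjak(1967)]{birman} M.~Birman and M.~Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 1967.
\bibitem[Bolte and Pauwels(2020)]{bolte} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
\bibitem[Bousquet and Elisseeff(2002)]{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Chatterjee(2014)]{chatterjee} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 2014.
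\bibitem[Chen et al.(2021)]{chen} L.~Chen, Y.~Min, M.~Belkin and A.~Karbasi. Multiple descent: design your own generalization curve. \emph{NeurIPS}, 2021.
\bibitem[De Silva et al.(2023)]{desilva} A.~De Silva, R.~Ramesh, C.~Priebe, P.~Chaudhari and J.~Vogelstein. The value of out-of-distribution data. \emph{ICML}, 2023.
\bibitem[Dohmatob et al.(2025)]{dohmatob} E.~Dohmatob, Y.~Feng, A.~Subramonian and J.~Kempe. Strong model collapse. \emph{ICLR}, 2025.
\bibitem[Fournier and Guillin(2015)]{fournier} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 2015.
\bibitem[Garg et al.(2025)]{garg} A.~Garg, S.~Bhattacharya and P.~Sur. Preventing model collapse under overparametrization: optimal mixing ratios for interpolation learning and ridge regression. arXiv:2509.22341.
\bibitem[Giesen et al.(2012)]{giesen} J.~Giesen, J.~Mueller, S.~Laue and S.~Swiercy. Approximating concavely parameterized optimization problems. \emph{NeurIPS}, 2012.
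\bibitem[Hardy and Littlewood(1930)]{hardy} G.~H. Hardy and J.~E. Littlewood. A maximal theorem with function-theoretic applications. \emph{Acta Math.}, 1930.
\bibitem[Jain et al.(2024)]{jain} A.~Jain, A.~Montanari and E.~Sasoglu. Scaling laws for learning with real and surrogate data. arXiv:2402.04376.
\bibitem[Li and Zou(2026)]{lizou} J.~Li and D.~Zou. Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572.
\bibitem[Loog et al.(2019)]{loog} M.~Loog, T.~Viering and A.~Mey. Minimizers of the empirical risk and risk monotonicity. \emph{NeurIPS}, 2019.
\bibitem[Mairal and Yu(2012)]{mairal} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. \emph{ICML}, 2012.
\bibitem[Ndiaye et al.(2019)]{ndiaye} E.~Ndiaye, T.~Le, O.~Fercoq, J.~Salmon and I.~Takeuchi. Safe grid search with optimal complexity. \emph{ICML}, 2019.
\bibitem[Qian and Qian(2019)]{qian} Q.~Qian and X.~Qian. On the connections between algorithmic regularization and penalization for convex losses. arXiv:1909.03371.
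\bibitem[Shidani et al.(2025)]{shidani} A.~Shidani, T.~Farghly, Y.~Sun, H.~Ganjgahi and G.~Deligiannidis. Beyond real data: synthetic data through the lens of regularization. arXiv:2510.08095; \emph{AISTATS}, 2026.
\bibitem[Stephenson et al.(2021)]{stephenson} W.~Stephenson, Z.~Frangella, M.~Udell and T.~Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. \emph{NeurIPS}, 2021.
\bibitem[von Luxburg and Bousquet(2004)]{luxburg} U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{JMLR}, 2004.
\end{thebibliography}

\appendix

\section{LIMITATIONS}

\begin{enumerate}
\item The characterization concerns the squared loss, well-specified convex classes and $d\ge3$. It describes shapes up to a constant factor, and its necessity part excludes the endpoints $\lambda\in\{0,1\}$.
\item The examples are designed and depend on $N$. Theorem~\ref{thm:lip} uses a standard class with special covariates, while Theorem~\ref{thm:universal} uses uniform covariates with a special class. We make no claim about how often such curves arise in practice, or about the kernel model of \citet[Section~2]{shidani}.
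\item The tuning model gives exact test errors for free. This strengthens the lower bounds, but the upper bounds do not include the cost of validation.
\end{enumerate}

\section{TECHNICAL PROOFS FOR LIPSCHITZ REGRESSION}\label{app:lip}

Let $\beta(\lambda)=1-\lambda$ for the mixed loss and $\beta(\lambda)=\sqrt{1-\lambda}$ for the pooled estimator. For $\gamma\in\mathbb R$ and a standard normal $Z$, define
\[
F_\gamma(\lambda)=\E\big(\beta(\lambda)Z+\lambda\gamma\big)_+ .
\]

\subsection{Lemmata}

\begin{lemma}\label{lem:dense}
The functions $F_\gamma$ span a dense subspace of $C[0,1]$.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, it suffices to show that a finite signed measure $\mu$ annihilating every $F_\gamma$ is zero. Put $t=\lambda/\beta(\lambda)$, which maps $(0,1)$ homeomorphically onto $(0,\infty)$. For $\gamma>0$, the derivative $\partial_\gamma^2F_\gamma(\lambda)$ vanishes at $\lambda\in\{0,1\}$. Elsewhere it equals $\lambda t\,e^{-\gamma^2t^2/2}/\sqrt{2\pi}\le1/\gamma$. Differentiating twice under the integral gives
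\[
\int_{(0,1)}\lambda t\,e^{-\gamma^2t^2/2}\,d\mu=0\qquad\text{for all }\gamma>0 .
\]
By uniqueness of Laplace transforms, $\mu$ vanishes on $(0,1)$. Testing against $F_0=\beta/\sqrt{2\pi}$ rules out an atom at $0$. Testing against $F_1$ then rules out an atom at $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

By Lemma~\ref{lem:dense}, there is a finite sum $F=\sum_kc_kF_{\gamma_k}$ with $\|F^2-\phi\|_\infty\le\eta/3$. Put $b=1+\|F\|_\infty$, and let $n$ be a large integer.

\paragraph{A Gaussian model.} We use a finite set of indices $i$, each with a layer $l_i\in\{-2,\dots,2\}$, a mass $\pi_i$ and a bias $g_i$.
\begin{itemize}
\item Layer $0$ has one index $o$, with $\pi_o=n^{-1/4}$ and $g_o=0$.
\item For each $k$, layer $\sgn(c_k)$ receives $\lfloor n|c_k|\rfloor$ \emph{light} indices, each of mass $n^{-3/2}$ and bias $\sgn(c_k)\gamma_k$.
\item Layers $\pm2$ have one index each, written $\pm$, with bias $0$. They share the remaining mass equally, so $\pi_\pm\ge1/4$ for large $n$.
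\end{itemize}
Let $U_i=\beta(\lambda)Z_i+\lambda g_i$, with independent standard normals $Z_i$. Define
\begin{gather*}
K=\{\theta:\ \theta_j-\theta_i\le b\,(l_j-l_i)\text{ whenever }l_i<l_j\},\\
q(\theta)=n^{1/4}\sum_i\pi_i\theta_i^2,\qquad \Psi(\theta)=q(\theta)-2n^{-1/4}\sum_i\sqrt{\pi_i}\,U_i\theta_i .
\end{gather*}
Let $\hat\theta$ minimize $\Psi$ over $K$. We claim that
\begin{equation}\label{eq:gauss}
\sup_\lambda\big|\E\,q(\hat\theta)-F(\lambda)^2\big|\to0\qquad\text{as }n\to\infty .
\end{equation}
Below, $B$ denotes random variables each of whose moments is bounded uniformly in $n$ and $\lambda$. The coefficient $n^{-1/4}\sqrt{\pi_i}$ equals $1/n$ for light indices and is at most $n^{-1/4}$ for the other three.

On $K$ we have
\begin{equation}\label{eq:box}
\theta_+-b\le\theta_j\le\theta_o+b\quad(l_j=1),\qquad\quad\theta_o-b\le\theta_j\le\theta_-+b\quad(l_j=-1).
\end{equation}
Hence $\|\theta\|_\infty\le b+2\sqrt{q(\theta)}$ on $K$. Since $\Psi(\hat\theta)\le\Psi(0)=0$, we get $q(\hat\theta)\le B\|\hat\theta\|_\infty$, and so $q(\hat\theta)\le B$. In particular, $|\hat\theta_o|\le B$ and $|\hat\theta_\pm|\le Bn^{-1/8}$.

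Write $U^\pm$ for the positive and negative parts of $U$, and put
\[
\hat F=\frac1n\sum_{l_j=1}U_j^+-\frac1n\sum_{l_j=-1}U_j^-,\qquad A=\frac1n\sum_{|l_j|=1}|U_j| .
\]
By independence and the symmetry of $Z_j$, we have $\E(\hat F-F)^2=O(1/n)$ uniformly in $\lambda$, where $F=F(\lambda)$. Bounding each light term $U_j\hat\theta_j$ by means of \eqref{eq:box} gives
\[
\Psi(\hat\theta)\ge q(\hat\theta)-2\hat\theta_o\hat F-2bA-Bn^{-1/8}.
\]
For a competitor, set $\theta_o=F$ and $\theta_\pm=0$. Put each light coordinate at the upper end of its interval in \eqref{eq:box} if $U_j>0$, and at the lower end otherwise. This point lies in $K$ because $|F|\le b$, and it has
\[
\Psi(\theta)\le F^2-2F\hat F-2bA+Bn^{-1/4}.
\]
Comparing the two bounds yields
\[
\big(q(\hat\theta)-\hat\theta_o^2\big)+(\hat\theta_o-\hat F)^2\le(F-\hat F)^2+Bn^{-1/8}.
\]
Both terms on the left are nonnegative, so \eqref{eq:gauss} follows. Fix $n$ for which the supremum in \eqref{eq:gauss} is at most $\eta/3$.

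\paragraph{Embedding in the plane.} Number the indices by distinct positive integers $\iota(i)$, and set
\[
\tau=\sigma\sqrt{n/N},\qquad x_i=\Big(\frac12+\frac{l_i}4,\ \iota(i)N^{-1/3}\Big),\qquad f_\star(x)=(1-4b\tau)\Big(x^{(1)}-\frac12\Big).
\]
Under both distributions, $x=x_i$ with probability $\pi_i$. The real label is $f_\star(x_i)\pm\sigma$, with a fair sign. The synthetic label has the additional shift $\sigma g_i/\sqrt{N\pi_i}$. For large $N$, all covariates and labels lie in the required ranges.

Write $h(x_i)=f_\star(x_i)+\tau\theta_i$. By Lipschitz extension and truncation, the set $K_N$ of vectors $\theta$ arising from $\cL$ is defined by the constraints $|h(x_i)|\le1$ and $h(x_j)-h(x_i)\le|x_j-x_i|$. For $l_i<l_j$ we have $|x_j-x_i|=(l_j-l_i)/4+O(N^{-2/3})$, so the latter constraint reads
\[
\theta_j-\theta_i\le b\,(l_j-l_i)+e_{ij},\qquad0\le e_{ij}=O(N^{-1/6}).
\]
Every other constraint holds throughout a ball of radius of order $N^{1/6}$ about $\theta=0$. Thus each point of $K$ lies in $K_N$ for large $N$, and each limit of points of $K_N$ lies in $K$.

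\paragraph{Passing to the limit.} Let $c=\sigma^{-2}n^{-3/4}$. Then $cN\|h-f_\star\|_p^2=q(\theta)$. Up to an additive constant, $cN$ times the training objective is
\[
n^{1/4}\sum_i\tilde\pi_i\theta_i^2-2n^{-1/4}\sum_i\sqrt{\pi_i}\,\tilde U_i\theta_i .
\]
Here $\tilde\pi_i$ is the training weight of $x_i$, and $\tilde U_i$ is $\sigma^{-1}\sqrt{N/\pi_i}$ times the training average of $(y-f_\star(x))\mathbf 1\{x=x_i\}$.

Take any sequence $N\to\infty$ with weights $\lambda_N\to\lambda$. Then $\tilde\pi\to\pi$ in probability, and $\tilde U\to U$ in distribution by the central limit theorem. In the pooled case the noise is averaged over $N+M$ points, which gives the factor $\sqrt{N/(N+M)}=\beta(\lambda_N)$.

On the event that $\tilde\pi_i\ge\pi_i/2$ for all $i$, comparison with $\theta=0$ bounds the minimizer by a constant times $\|\tilde U\|$, which has bounded fourth moments. The complementary event has exponentially small probability, and $\|\theta\|^2=O(N)$ always. Since $\Psi$ is strictly convex and $K_N$ converges to $K$ in the sense above, the minimizers converge in distribution to $\hat\theta$. The moment bounds then give $cN\cE(\lambda_N)\to\E\,q(\hat\theta)$, and likewise for $\cE^{\rm pool}$. This limit is within $2\eta/3$ of $\phi(\lambda)$. As the sequence was arbitrary and $\phi$ is continuous, the theorem follows. \qed

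\section{THE ENERGY BOUND}\label{app:energy}

\subsection{Lemmata}

Let $\tilde p=p'$ if $w\le N^{-1/d}$, and let $\tilde p$ be the empirical distribution of $S$ otherwise. Write $\tilde r$ for the risk under $\tilde p$, and use the subscript $x$ for covariate marginals. Define
\[
T(\lambda)=\tilde r(h_\lambda),\qquad\Gamma=2\sup_{h\in\cL}|\tilde r(h)-r(h)|,\qquad\delta=2\,\W(\tilde p_x,p_x).
\]
By definition,
\begin{equation}\label{eq:track}
|T(\lambda)-r(f_\star)-\cE_S(\lambda)|\le\Gamma/2 .
\end{equation}

\begin{lemma}\label{lem:moments}
We have $\E\Gamma\le C\eps$ and $\E\delta^2\le C\eps^{4/3}$.
\end{lemma}
\begin{proof}
Suppose $\tilde p=p'$. The loss of each $h\in\cL$ is $4\sqrt2$-Lipschitz in $(x,y)$, so $\Gamma\le8\sqrt2\,w$. Also $\delta\le2w$, and $w=\eps\le1$.

In the other case we use two standard bounds, valid for $d\ge3$ and every $p$. The Rademacher complexity of $\cL$ is at most $CN^{-1/d}$, by Dudley's integral \citep[see][]{luxburg}. Symmetrization and contraction then give $\E\Gamma\le CN^{-1/d}$. By \citet[Theorem~1]{fournier},
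\[
\E\delta^2\le C\big(N^{-2/d}+N^{-1/2}\log(1+N)\big)\le CN^{-4/(3d)} . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:path}
The function $T$ is nonincreasing if $\tilde p=p'$, and nondecreasing otherwise. For $0<\alpha\le s<t\le1-\alpha$,
\[
\|h_t-h_s\|_p\le\delta+\sqrt{(t-s)\,|T(t)-T(s)|/\alpha}\,.
\]
\end{lemma}
\begin{proof}
Let $0\le s<t\le1$. Put $a=\hat r(h_t)-\hat r(h_s)$ and $b=r'(h_s)-r'(h_t)$. Let $X$ and $Y$ be the means of $(h_t-h_s)^2$ under $S$ and $p'$. The mixed loss is quadratic and $\cH$ is convex, so first-order optimality at $s$ and at $t$ gives
\[
(1-s)a-sb\ge(1-s)X+sY,\qquad-(1-t)a+tb\ge(1-t)X+tY .
\]
Combine these with the weights $(t,s)$, and then with the weights $(1-t,1-s)$. With $\vartheta=s(1-t)+t(1-s)$, we obtain
\[
(t-s)\,a\ge\vartheta X,\qquad(t-s)\,b\ge\vartheta Y .
\]
This proves monotonicity. If $s\in[\alpha,1-\alpha]$, then $\vartheta\ge\alpha$, so $\alpha\|h_t-h_s\|_{\tilde p}^2\le(t-s)|T(t)-T(s)|$. Finally, $h_t-h_s$ is $2$-Lipschitz. Minkowski's inequality under an optimal coupling therefore gives $\|h_t-h_s\|_p\le\|h_t-h_s\|_{\tilde p}+\delta$.
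\end{proof}

\subsection{Proof of Theorem~\ref{thm:energy}}

At one of the endpoints $\lambda\in\{0,1\}$, the function $h_\lambda$ minimizes $\tilde r$ over $\cH$. Since $f_\star\in\cH$, we have $\cE_S(\lambda)\le\Gamma$ there. Now let $\lambda_1\le\lambda_2\le\lambda_3$. By Lemma~\ref{lem:path}, $T(\lambda_2)\le T(\lambda_i)$ for an index $i\in\{1,3\}$ that does not depend on $S$. Then \eqref{eq:track} gives $\cE(\lambda_2)\le\cE(\lambda_i)+\E\Gamma$. With Lemma~\ref{lem:moments}, this proves (a).

For (b), take $L^2$ norms over $S$ in Lemma~\ref{lem:path}. Since $T$ is monotone in a fixed direction,
\[
\big|\sqrt{\cE(t)}-\sqrt{\cE(s)}\big|\le C\eps^{2/3}+\sqrt{(t-s)\,|\E T(t)-\E T(s)|/\alpha}\,.
\]
The left side of (b) is therefore at most $\eps^{-1}\sum_i|\E T(\lambda_i)-\E T(\lambda_{i-1})|$. This sum telescopes, and by \eqref{eq:track} it is at most $\E\Gamma+|\cE(\lambda_k)-\cE(\lambda_0)|$. \qed

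\section{REALIZING A PRESCRIBED CURVE}\label{app:universal}

\subsection{The Construction}

Divide $[0,1]^d$ into three slabs $X_1,X_2,X_3$ of width $1/3$ along the first coordinate. Under $p$, the covariate is uniform. The label is $0$ on $X_1$ and is $\pm\sigma$ with a fair sign elsewhere. Write $P_N$ for the average over $S$.

\paragraph{The first slab.} Let $e$ be the positive multiple of $(1/3-x^{(1)})_+$ with $\|e\|_p=1$.

\paragraph{The second slab.} Let $n=\lceil N^{1/d}\rceil\le2/\eps$, and divide $X_2$ into cubes $D$ of side $1/(3n)$. Let $\psi_D(x)=3n\,\mathrm{dist}(x,\mathbb R^d\setminus D)$, and define
\[
\cV=\Big\{\sum_Dt_D\psi_D:\ |t_D|\le1\Big\},\qquad G=\max_{\psi\in\cV}2P_N[y\psi],\qquad\bar G=\E G .
\]
Let $\psi_S$ attain the maximum. Functions in $\cV$ are $3n$-Lipschitz and bounded by $1/2$. Each cube has mass at most $1/(3N)$, so a sample point in $X_2$ is alone in its cube with conditional probability at least $2/3$. Since $G=2\sum_D|P_N[y\psi_D]|$, it follows that $\bar G\ge\frac43\sigma\int\sum_D\psi_D\ge c$. Changing one sample changes $G$ by at most $2/N$. The Efron--Stein inequality gives $\E|G-\bar G|\le CN^{-1/2}$.

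\paragraph{The third slab.} Let $m=\lceil1/\eps\rceil\le2/\eps$, and divide $X_3$ along the first coordinate into $m$ strips of width $1/(3m)$. For a \emph{signature} $\omega\in\{\pm1\}^m$, let $\chi_\omega(x)=\omega_l\sin(6\pi mx^{(1)})$ on the $l$th strip, and let $\chi_\omega=0$ outside $X_3$. Then $\int\chi_\omega\chi_{\omega'}=\langle\omega,\omega'\rangle/(6m)$.

Let $p'_\omega$ have density $1+y\chi_\omega(x)/\sigma$ with respect to $p$. It has uniform covariates and regression function $\sigma\chi_\omega$. Each pair of a strip and a label has the same mass under $p$ and $p'_\omega$. We can therefore couple the two distributions by moving only $x^{(1)}$, within its strip. Hence
\[
\W(p,p'_\omega)\le1/(3m)\le w .
\]

\paragraph{The classes.} For $a\in[0,1]$, $u,v\in[0,80]$ and a signature $\omega$, define the \emph{atom}
\[
[a,u,v,\omega]=\Big\{\sqrt{\kappa\eps}\,a\,e+\kappa\eps\Big(\frac{u\,\psi}{\bar G}+\frac{3v\,\chi_\omega}\sigma\Big):\ \psi\in\cV\Big\}.
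\]
This is a convex set of functions. Its \emph{best fit} is the element with $\psi=\psi_S$. Because $n,m\le2/\eps$, we can fix $\kappa=\kappa(d,\sigma)\in(0,1]$ so small that every atom lies in $\cL$.

Each class below is the convex hull of a compact family of atoms that includes the zero atom $a=u=v=0$. It lies in a finite-dimensional space, so it is compact and the problem is regular. Let $\Omega$ be the set of signatures that it uses, and put
\[
\zeta=\eps+|P_Ne^2-1|+|G/\bar G-1|+\max_{\omega\in\Omega}|P_N[y\chi_\omega]| .
\]
By the maximal inequality for sub-Gaussian variables,
\begin{equation}\label{eq:zeta}
\E\zeta\le\eps+C\sqrt{\log(2|\Omega|)/N}\le CN^{-1/d}\qquad\text{if }\log|\Omega|\le N^{1/(2d)} .
\end{equation}
The last step uses $\frac1{4d}-\frac12\le-\frac1d$, which holds for $d\ge3$.

\subsection{Lemmata}

Fix such a class $\cH$ and a generator $p'_{\omega^\circ}$. The \emph{coordinates} of the atom $[a,u,v,\omega]$ are $(a,u,v\langle\omega,\omega^\circ\rangle/m)$. Write each $h\in\cH$ as a convex combination of elements of atoms, and assign it the same combination of their coordinates. Any representation will do. For coordinates $z=(a,u,v)$, let
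\[
Q_\lambda(z)=a^2-(1-\lambda)u-\lambda v .
\]
With $\|h\|_\lambda^2=(1-\lambda)P_Nh^2+\lambda\|h\|_p^2$, the mixed loss satisfies
\[
\frac{\cR_\lambda(h)-\cR_\lambda(0)}{\kappa\eps}=\frac{\|h\|_\lambda^2}{\kappa\eps}-\Lambda_\lambda(h),\qquad\Lambda_\lambda(h)=\frac2{\kappa\eps}\Big((1-\lambda)P_N[yh]+\lambda\sigma\!\int\!\chi_{\omega^\circ}h\Big).
\]

\begin{lemma}\label{lem:approx}
For every $\lambda$ and every $h\in\cH$ with coordinates $(a,u,v)$:
\begin{enumerate}
\item[(a)] Both $\|h\|_p^2/(\kappa\eps)$ and $\|h\|_\lambda^2/(\kappa\eps)$ are within $C\zeta$ of $a^2$.
\item[(b)] We have $\Lambda_\lambda(h)\le(1-\lambda)u+\lambda v+C\zeta$. If $h$ is the best fit of an atom with these coordinates, then also $\Lambda_\lambda(h)\ge(1-\lambda)u+\lambda v-C\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $X_1$ we have $h=\sqrt{\kappa\eps}\,ae$, and elsewhere $|h|\le C\kappa\eps$. This gives (a). By linearity, it suffices to prove (b) for an element of an atom $[a,u,v_0,\omega]$. Since $y=0$ on $X_1$,
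\[
\Lambda_\lambda(h)=(1-\lambda)\Big(u\,\frac{2P_N[y\psi]}{\bar G}+\frac{6v_0}\sigma P_N[y\chi_\omega]\Big)+\lambda v_0\frac{\langle\omega,\omega^\circ\rangle}m .
\]
Now use $u\ge0$ and $2P_N[y\psi]\le G$, with equality for $\psi=\psi_S$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Fix $\lambda$. Suppose that one of the atoms generating $\cH$ has coordinates $z^*=(a^*,u^*,v^*)$, and that the coordinates $z=(a,u,v)$ of every generating atom satisfy
\begin{equation}\label{eq:vi}
Q_\lambda(z)\ge Q_\lambda(z^*)+(a-a^*)^2 .
\end{equation}
Then, for every sample, $\big|\sqrt{\cE_S(\lambda)/(\kappa\eps)}-a^*\big|^2\le C\zeta$.
\end{lemma}
\begin{proof}
The terms $a^2$ cancel in \eqref{eq:vi}, so the inequality is affine in $z$. It therefore holds for the coordinates $z$ of $h_\lambda$. Comparing $h_\lambda$ with the best fit of the distinguished atom, Lemma~\ref{lem:approx} gives $Q_\lambda(z)\le Q_\lambda(z^*)+C\zeta$. Hence $(a-a^*)^2\le C\zeta$. Since $a\ge0$ and $f_\star=0$, Lemma~\ref{lem:approx}(a) also gives $|\sqrt{\cE_S(\lambda)/(\kappa\eps)}-a|^2\le C\zeta$.
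\end{proof}

\begin{lemma}\label{lem:lift}
For each $\rho\in\cB$ there are continuous functions $u_\rho:[0,1]\to[8,41]$ and $v_\rho:[0,1]\to[40,73]$ such that $z_\rho(s)=(\rho(s),u_\rho(s),v_\rho(s))$ satisfies, for all $s,\lambda\in[0,1]$,
\[
Q_\lambda(z_\rho(0))=-40,\qquad Q_\lambda(z_\rho(s))\ge Q_\lambda(z_\rho(\lambda))+2\big(\rho(s)-\rho(\lambda)\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $\rho^\sharp(t)$ be the supremum of the averages of $|\rho'|$ over subintervals of $[0,1]$ that contain $t$. It is at most the larger of the two one-sided maximal functions of $\rho'$. Each of these has $L^2$ norm at most $2\|\rho'\|_2$ \citep{hardy}. Thus $\mu=4(\rho^\sharp)^2$ satisfies $\int_0^1\mu\le32$. Define
\[
u_\rho(s)=\rho(s)^2+40-\int_0^st\,\mu(t)\,dt,\qquad v_\rho(s)=\rho(s)^2+40+\int_0^s(1-t)\,\mu(t)\,dt .
\]
These functions have the stated ranges, and
\[
Q_\lambda(z_\rho(s))=-40+\int_0^s(t-\lambda)\,\mu(t)\,dt .
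\]
For $s\ne\lambda$ and $t$ between them, $\rho^\sharp(t)\ge|\rho(s)-\rho(\lambda)|/|s-\lambda|$. Consequently,
\[
Q_\lambda(z_\rho(s))-Q_\lambda(z_\rho(\lambda))=\int_\lambda^s(t-\lambda)\,\mu(t)\,dt\ge2\big(\rho(s)-\rho(\lambda)\big)^2 . \qedhere
\]
\end{proof}

The next lemma stores many curves in one class and lets the generator select among them.

\begin{lemma}\label{lem:select}
Let $\rho_1,\dots,\rho_J\in\cB$ share the initial value $\rho_0$. Let $\omega_1,\dots,\omega_J$ be signatures with $\langle\omega_i,\omega_j\rangle\le m/2$ for $i\ne j$. Let $\cH$ be the convex hull of zero and the atoms
\[
[\rho_i(s),u_{\rho_i}(s),v_{\rho_i}(s),\omega_i],\qquad1\le i\le J,\quad s\in[0,1].
\]
With the generator $p'_{\omega_j}$, every sample satisfies $\sup_\lambda\big|\sqrt{\cE_S(\lambda)/(\kappa\eps)}-\rho_j(\lambda)\big|^2\le C\zeta$.
\end{lemma}
\begin{proof}
We check \eqref{eq:vi} with $z^*=z_{\rho_j}(\lambda)$. For the atoms of curve $j$, it follows from Lemma~\ref{lem:lift}. We claim that the coordinates $z=(a,u,v)$ of every other atom satisfy
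\[
a^2-u\ge-40+2(a-\rho_0)^2,\qquad a^2-v\ge-40+2(a-\rho_0)^2 .
\]
Both are clear for the zero atom. For an atom of curve $i\ne j$, the first is Lemma~\ref{lem:lift} for $\rho_i$ at weight $0$. The second holds because $v\le73/2$ and $|a-\rho_0|\le1$.

Averaging the two inequalities gives $Q_\lambda(z)\ge-40+2(a-\rho_0)^2$. Lemma~\ref{lem:lift} for $\rho_j$ with $s=0$ gives $-40\ge Q_\lambda(z^*)+2(\rho_0-a^*)^2$. Since $2(a-\rho_0)^2+2(\rho_0-a^*)^2\ge(a-a^*)^2$, we obtain \eqref{eq:vi}, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

For (a), fix one signature and apply Lemma~\ref{lem:select} with $J=1$, followed by \eqref{eq:zeta}.

For (b), we use the entropy bound of \citet{birman}: for each $\tau>0$, every subset of $\cB$ contains a $\tau$-net for the supremum norm of cardinality at most $e^{C/\tau}$. Thus $\{\rho\in\cB:\rho(0)=\rho_0\}$ contains a $CN^{-1/(2d)}$-net $\rho_1,\dots,\rho_J$ with
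\[
\log J\le N^{1/(2d)}/8\le m/8 .
\]
By Hoeffding's inequality, at most a fraction $e^{-m/8}$ of all signatures have inner product above $m/2$ with a given one. We can therefore choose $J$ signatures greedily with pairwise inner products at most $m/2$. Let $\cH$ be the class of Lemma~\ref{lem:select}. Given $\rho$, take the generator $p'_{\omega_j}$ of a nearest net point $\rho_j$. Lemma~\ref{lem:select} and \eqref{eq:zeta} complete the proof. \qed

\medskip
The law under $p$ of the density $1+y\chi_\omega(x)/\sigma$ does not depend on $\omega$. All these generators therefore have the same $f$-divergences from $p$.

\subsection{Proof of Corollary~\ref{cor:char}}

Assume (i). Fix a partition of $I$ and let $N\to\infty$ in Theorem~\ref{thm:energy}(b). The sums
\[
\sum_i\frac{\big(\sqrt{\phi(\lambda_i)}-\sqrt{\phi(\lambda_{i-1})}\big)^2}{\lambda_i-\lambda_{i-1}}
\]
are then bounded uniformly over partitions. By F.~Riesz's classical criterion, this is equivalent to (ii).

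Assume (ii). Extend $\sqrt\phi$ to $[0,1]$ by constants, and scale it to obtain $\rho\in\cB$. Theorem~\ref{thm:universal} and Minkowski's inequality give problems with $\sup_\lambda|\sqrt{\cE(\lambda)/(\kappa\eps_N)}-\rho(\lambda)|\le CN^{-1/(2d)}$, which proves (i).

The same estimate for $\rho(\lambda)=\min\{\lambda,1-\lambda\}$ gives $\hump(\cE)\ge\kappa\eps/8$ once $N\ge C$. The matching upper bound is Theorem~\ref{thm:energy}(a). \qed

\section{UPPER AND LOWER BOUNDS FOR TUNING}\label{app:tuning}

\subsection{Proof of Theorem~\ref{thm:tuning}(a)}

We use the notation of Appendix~\ref{app:energy}. The tuner can compute $\Gamma$, which does not depend on $\cH$, and it can compute $T$ at each weight it calls. Let $\lambda^\circ$ be the right endpoint of $I$ if $\tilde p=p'$, and the left endpoint otherwise. Then $\bar T=\min\{T-T(\lambda^\circ),\Gamma\}$ is monotone on $I$, with values in $[0,\Gamma]$.

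Suppose that $I$ is divided into cells and that the tuner calls, in each cell, the endpoint nearer to $\lambda^\circ$. Fix $\lambda\in I$. If $T(\lambda)-T(\lambda^\circ)>\Gamma$, then $\cE_S(\lambda^\circ)\le\cE_S(\lambda)$ by \eqref{eq:track}. Otherwise, let $t$ be that endpoint for a cell $D$ containing $\lambda$. The truncation is inactive at both $t$ and $\lambda$, so Lemma~\ref{lem:path} gives $\|h_t-h_\lambda\|_p\le\delta+(10\,|D|\osc_D\bar T)^{1/2}$. Here $\osc_D\bar T$ is the absolute change of $\bar T$ across $D$. In both cases,
\begin{equation}\label{eq:cells}
\min_i\cE_S(\lambda_i)\le2\cE_S(\lambda)+4\delta^2+40\max_D|D|\osc_D\bar T .
\end{equation}

\paragraph{Grids.} With $k$ equal cells, the maximum in \eqref{eq:cells} is at most $\Gamma/k$.

\paragraph{Adaptive search.} For $k\le2$, use the grid. Otherwise put $K=(k-2)/4$. Call both endpoints of $I$, and repeatedly bisect any cell with $|D|\osc_D\bar T>\Gamma/K^2$, calling its midpoint. The oscillations of the cells at depth $j$ sum to at most $\Gamma$, so at most $\min\{2^j,K^22^{-j}\}$ of them are bisected. The number of calls is therefore at most $2+4K=k$. At the end, the maximum in \eqref{eq:cells} is at most $\Gamma/K^2\le C\Gamma/k^2$.

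\medskip
To conclude, take expectations in \eqref{eq:cells}, apply Lemma~\ref{lem:moments}, and take the infimum over $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:tuning}(b)}

We use Appendix~\ref{app:universal} with a single signature $\omega$, so $p$, $p'$ and $\zeta$ do not depend on the class. Divide $I$ into $2k$ disjoint open windows, with centres $s_j$ and half-width $\ell=1/(5k)$. Put $A=\sqrt\ell/2$ for grid tuners and $A=\ell/4$ for adaptive tuners, so that $A^2$ has order $k^{-\nu}$.

Let $C_0$ be at least the constants in Lemmas~\ref{lem:approx}, \ref{lem:reduce} and~\ref{lem:select}, and let $E$ be the event $C_0\zeta\le A^2/4$. By \eqref{eq:zeta} and Markov's inequality, $E$ has probability at least $1/2$ when $k^\nu\le cN^{1/d}$. We construct classes $\cH_1,\dots,\cH_{2k}$ with two properties.
\begin{enumerate}
\item[(P1)] On $\cH_j$, every sample satisfies $\cE_S(s_j)\le C_0\kappa\eps\zeta$.
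\item[(P2)] For every sample in $E$ and every value of the tuner's random seed, there are at least $k$ indices $j$ for which all calls on $\cH_j$ have $\cE_S(\lambda_i)\ge\kappa\eps A^2/4$.
\end{enumerate}
Averaging (P2) over $j$ gives a class with $\cE^{\rm tune}\ge\kappa\eps A^2/16$. By (P1) and \eqref{eq:zeta}, that class has $\cE(s_j)\le C\eps N^{-1/d}$, as required.

\paragraph{Grids.} Let $\cH_j$ be the class of Lemma~\ref{lem:select} for the single curve
\[
\rho(\lambda)=\frac{\min\{|\lambda-s_j|,\ell\}}{2\sqrt\ell}.
\]
This curve has energy $1/2$, vanishes at $s_j$, and equals $A$ outside window $j$. The calls do not depend on $j$, and they miss at least $k$ windows. Both properties follow from Lemma~\ref{lem:select}.

\paragraph{Adaptive search.} Here a call outside the window must reveal nothing about $j$. Put $u(s)=2-s^2$ and $v(s)=2-(1-s)^2$, so that
\begin{equation}\label{eq:parabola}
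(1-\lambda)u(s)+\lambda v(s)=2-\lambda(1-\lambda)-(s-\lambda)^2 .
\end{equation}
Let $\cH_0$ be the convex hull of zero and the atoms $[A,u(s),v(s),\omega]$ for $s\in[0,1]$. Let $\cH_j$ be the convex hull of $\cH_0$ and the extra atom $[0,u(s_j),v(s_j),\omega]$.

By \eqref{eq:parabola}, condition \eqref{eq:vi} holds on $\cH_j$ at $\lambda=s_j$, with the extra atom as $z^*$. This gives (P1). On $\cH_0$ it holds at every $\lambda$ with $z^*=(A,u(\lambda),v(\lambda))$; for the zero atom, this uses $2A^2\le7/4$. Hence, on $E$, every call on $\cH_0$ has $\cE_S\ge\kappa\eps A^2/4$.

We next show that, on $E$, a call at $\lambda\in I$ outside window $j$ returns the same function on $\cH_j$ as on $\cH_0$. Minimizers are unique, since $\lambda>0$ and the synthetic covariates have full support. Write the minimizer over $\cH_j$ as $h=(1-t)h^0+th^1$, with $h^0\in\cH_0$ and $h^1$ in the extra atom. Suppose that $t>0$, and let $\bar h$ be the best fit of $[A,u(\lambda),v(\lambda),\omega]$. Then $\bar h-h^1$ is a feasible direction at $h$. By Lemma~\ref{lem:approx}, the Cauchy--Schwarz inequality and \eqref{eq:parabola}, the derivative of $\cR_\lambda/(\kappa\eps)$ in this direction is
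\[
\frac{2\langle h,\bar h-h^1\rangle_\lambda}{\kappa\eps}-\Lambda_\lambda(\bar h)+\Lambda_\lambda(h^1)\le4(A^2+C_0\zeta)-(\lambda-s_j)^2+2C_0\zeta\le6A^2-\ell^2<0 .
\]
This contradicts optimality. So $t=0$, and $h$ is the minimizer over $\cH_0$.

Finally, run the tuner on $\cH_0$. Its calls miss at least $k$ windows. For each missed window $j$, induction on the calls shows that the run on $\cH_j$ is identical. This proves (P2). \qed

\section{EXPANDED RELATED WORK}\label{app:related}

\paragraph{Optimal Mixing} The mixed loss, the Lipschitz and Wasserstein assumptions, and the prediction that we examine are those of \citet{shidani}. Sharp analyses of mixtures have mostly concerned linear or locally quadratic models \citep{jain,dohmatob,garg,lizou}. The log-convexity theorem of \citet{garg} is for iterated ridge regression and is compatible with our results. \citet{desilva} show that the target error can be non-monotone in the number of out-of-distribution samples. Theorem~\ref{thm:lip} shows that, up to scale and approximation, this dependence is arbitrary.

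\paragraph{Irregular Risk Curves} The closest result in spirit is that of \citet{chen}, who prescribe the ascents and descents of the risk of linear regression as features are added. \citet{loog} exhibit non-monotone dependence on the sample size, and \citet{stephenson} show that the cross-validation loss of ridge regression need not be quasiconvex. We vary the mixing weight, prescribe the values of the whole curve at the worst-case scale, and prove a matching necessary condition. The idea that least squares accepts a large bias in return for fitting noise goes back to the examples of \citet{birge} and \citet{chatterjee}. Our second slab is a device of that kind.

\paragraph{Regularization Paths} Paths of convex problems can have exponentially many pieces \citep{mairal} or infinite length \citep{bolte}. \citet{qian} study which optimization paths can be produced by a convex penalty. Lemma~\ref{lem:lift} is a quantitative realization result of a related type: it fixes the parametrization of the path and bounds the resources needed by its energy.

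\paragraph{Tuning} Approximating the \emph{training objective} along a path to accuracy $\eta$ takes $\Theta(\eta^{-1/2})$ points under suitable conditions \citep{giesen,mairal,ndiaye}, and \citet{ndiaye} also derive validation guarantees. Our adaptive upper bound belongs to this line of work, and its counting argument follows the adaptive partitions of \citet{birman}. Theorem~\ref{thm:tuning} adds lower bounds for the \emph{test error} that hold when both distributions are known, identifies the statistical scale $\eps$, and separates grids from adaptive search.

\end{document}
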